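\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\depth}{\operatorname{depth}}

\begin{document}

\title{Counting and Sampling the Sparse Principal Components of a Rank-deficient Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best sparse principal component of an $N\times N$ positive semidefinite matrix of constant rank $D$ is known to be computable in polynomial time.
We prove that the supports that reach any prescribed variance, of which there may be exponentially many, can also be counted to relative error $\varepsilon$ and sampled almost uniformly in polynomial time, for any sparsity.
The dependence on $N$ is $N^{D+O(1)}$, as for optimization.
The main tool is a randomized procedure that returns the $r$th best support with probability at least $1/r$ divided by a polynomial, for all $r$ at once.
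We also give a deterministic approximation scheme.
Finally, we extend the randomized scheme to the sum of any nonnegative quasiconvex function of a fixed number of linear statistics over the bases of any matroid.
\end{abstract}

\section{Introduction}
Sparse principal component analysis (PCA) selects $K$ out of $N$ variables so that some unit-length combination of them has the largest possible variance.
What the user takes away is usually the \emph{support}, that is, the list of selected genes, words or sensors.
Finding the best support is NP-hard in general \cite{magdon}.

Even an exact optimizer leaves a basic question open.
The best support may stand alone, or exponentially many others may be almost as good.
To tell these situations apart, or to learn how often a variable takes part in a good explanation, one has to count or sample the supports whose variance reaches a level $\tau$.
The levels of interest are reached by a tiny fraction of all supports, so the count must have small \emph{relative} error.
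Rounding the data does not achieve this, since an arbitrarily small change in $\tau$ can change the count by an exponential factor.

For optimization, constant rank is a well understood source of tractability.
Asteris, Papailiopoulos and Karystinos \cite{apk} used an auxiliary unit vector to list $O(N^D)$ candidate supports, one of them optimal, in time $O(N^{D+1})$.
Their method was applied to general matrices in \cite{pdk}, extended to several components in \cite{delpia}, and placed in a wider framework in \cite{collapse}.
Convex functions of a fixed number of linear statistics were maximized over matroids in \cite{onn}.

Much less is known about counting.
In rank $1$ the problem is a knapsack count, and knapsack counts have randomized \cite{ms,dyer} and deterministic \cite{gkm} approximation schemes.
A union of polynomially many knapsacks can then be handled by \cite{klm}.
In rank $D\ge2$, however, the good supports form a union of a continuum of knapsacks, one for each auxiliary vector.
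For quadratic inequalities on the cube, \cite{dds} achieves additive error only.
Gibbs measures with low-rank interactions are treated in \cite{klr}, in time polynomial in the magnitude of the interaction and thus exponential in its bit length.
We know of no earlier relative-error scheme for our problem in any rank $D\ge2$.

{\bf Our Contribution:}
We show that the condition under which \cite{apk} finds one optimal support suffices to count and sample all good ones.
\begin{itemize}
\item Proposition~\ref{prop:main} gives a fully polynomial randomized approximation scheme and a sampler. Their exponent exceeds that of \cite{apk} by an absolute constant.
\item Proposition~\ref{prop:matroid} covers every matroid and every quasiconvex objective in fixed dimension. It is a counting counterpart of \cite{onn}.
\item Proposition~\ref{prop:det} deterministically builds a polynomial-size \emph{weighted} candidate list. It preserves the count at every level $\tau$, for all matrices with a given column space.
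\end{itemize}
The main idea is to give each variable its own random threshold.
For fixed thresholds the auxiliary vector generates only polynomially many supports.
We show that the $r$th best support is among them with probability at least $1/r$ divided by a polynomial.

Several ingredients have precedents.
Mixtures of exponential tilts are used in asymptotic rare-event simulation \cite{sb}.
Dominating a whole parametric family by one distribution is the subject of universal coding \cite{shtarkov}, and bounds free of the parameter norm for logistic models appear in \cite{qrz}.
Random perturbations connect optimization with counting and sampling in \cite{bs,py}.
Describing a cell by a few constraints is sample compression \cite{fw}.
Our deterministic algorithm combines merge-and-reduce \cite{cm} with sensitivity sampling \cite{ls}.

\section{Problem Statement}
Let ${\bf C}=\sigma{\bf I}_N+{\bf A}$, where $N\ge2$ and ${\bf A}$ is an integer positive semidefinite matrix of rank $D\ge1$.
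We write ${\bf A}={\bf V}{\bf Q}^{-1}{\bf V}^T$, with ${\bf V}\in\mathbb Z^{N\times D}$ and ${\bf Q}\in\mathbb Z^{D\times D}$ positive definite.
For example, ${\bf V}$ may consist of $D$ independent columns of ${\bf A}$, with ${\bf Q}$ the corresponding principal submatrix.
The rows of ${\bf V}$ are ${\bf v}_1^T,\dots,{\bf v}_N^T$, and $L$ bounds the bit length of every input number.

A \emph{support} is a subset $I$ of $[N]=\{1,\dots,N\}$ of size $K\ge1$.
The largest value of ${\bf x}^T{\bf C}{\bf x}$ over unit vectors that vanish outside $I$ is $\sigma+\lambda(I)$, where
\begin{equation}
\lambda(I)=\max_{{\bf c}\ne{\bf 0}}\frac{{\bf c}^T{\bf M}_I{\bf c}}{{\bf c}^T{\bf Q}{\bf c}},
\qquad {\bf M}_I=\sum_{j\in I}{\bf v}_j{\bf v}_j^T .
\label{eq:lambda}
\end{equation}
Indeed, ${\bf A}_{I,I}$ and ${\bf Q}^{-1}{\bf M}_I$ have the same nonzero eigenvalues.
The \emph{position} of $I$ among all supports is
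\[
r(I)=|\{J:\lambda(J)\ge\lambda(I)\}| .
\]
Call a weight $g\ge0$ on supports \emph{monotone} if $\lambda(J)\ge\lambda(I)$ implies $g(J)\ge g(I)$.
Our task is to estimate $Z=\sum_Ig(I)$ and to sample from $g/Z$.
The main example is the indicator of $\lambda(I)\ge\tau$, which is evaluated by testing whether $\tau{\bf Q}-{\bf M}_I$ fails to be positive definite.
Another is the Gibbs weight $e^{\beta\lambda(I)}$ for any $\beta\ge0$.

Both approximation and monotonicity are needed, already for $D=1$ and ${\bf Q}=1$.
Given positive integers $s_j$, take $M>\sum_js_j^2$ and $v_j=M+s_j$.
Then $\lfloor(\lambda(I)-KM^2)/2M\rfloor=\sum_{j\in I}s_j$.
Hence exact counting is \#P-hard, and deciding whether some $\lambda(I)$ lies in a given interval is NP-hard.

Every monotone weight satisfies
\begin{equation}
g(I)\,r(I)\le Z .
\label{eq:markov}
\end{equation}
By the following standard fact, it is therefore enough to generate each $I$ with a known probability of at least $1/(\Gamma r(I))$, for a polynomially bounded $\Gamma$.

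\begin{lemma}\label{lem:reduce}
Let $g\ge0$ be a function on a finite set, with sum $Z$, and let $\varepsilon,\delta\in(0,\frac12]$.
Suppose that a random trial either fails or returns an element $I$ together with its probability $P(I)$, and that $g(I)\le\Gamma ZP(I)$ for all $I$ and a known $\Gamma$.
Then $O(\Gamma\varepsilon^{-2}\log\frac1\delta)$ trials estimate $Z$ within a factor $1\pm\varepsilon$ with probability at least $1-\delta$.
If $Z>0$, then $O(\Gamma\log\frac1\delta)$ trials yield a sample within total variation distance $\delta$ of $g/Z$.
\end{lemma}
\begin{IEEEproof}
Let $X=g(I)/P(I)$, and $X=0$ on failure.
Then $\mathbb EX=Z$ and $0\le X\le\Gamma Z$, so the Chernoff bound gives the first claim.
To sample, first obtain $\hat Z\in[Z/2,3Z/2]$.
Then accept the outcome of a fresh trial with probability $\min\{1,X/(2\Gamma\hat Z)\}$.
Each trial now produces $I$ with probability exactly $g(I)/(2\Gamma\hat Z)$, and these probabilities sum to at least $1/(3\Gamma)$.
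\end{IEEEproof}

If $g$ and $P$ are known only within factors $1\pm\eta$, then $X$ changes by a factor $1\pm O(\eta)$ and both errors grow by $O(\eta)$.
In particular, floating-point values of $g$ suffice.
We allow exact draws from rational distributions, which fair coins simulate in expected polynomial time.

\section{Rank-$1$ Tilts and Random Thresholds}
In rank $1$, the value $\lambda(I)$ is proportional to a sum $a(I)=\sum_{j\in I}a_j$ with $a_j=v_j^2$.
In rank $D$, the same holds for the quotient in \eqref{eq:lambda} once ${\bf c}$ is fixed.
This section prepares the additive case in a form that will survive when ${\bf c}$ varies.
Throughout the paper,
\[
q=1+1/N,\qquad R=6N^2,
\]
so that $2\le q^N\le e$ and $q^R\ge2^{6N}$.
We also use $2N^3\le4^N$.

\subsection{Rank-$1$: One tilt covers a knapsack}
For later use we work with the set $\mathcal B$ of bases of any matroid of rank $K\ge1$ on $[N]$.
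Supports are the bases of the uniform matroid.
For $y\in\mathbb R^N$, the \emph{tilt} $\nu_y$ is the distribution on $\mathcal B$ with $\nu_y(I)\propto q^{y(I)}$.

The \emph{down-up walk} removes a uniformly random element of the current basis and then moves to a basis containing the remaining elements, chosen proportionally to $\nu_y$.
It is reversible with respect to $\nu_y$ and has spectral gap at least $1/K$.
This is \cite[Thm.~1.1]{alov}, which applies because the generating polynomial of $\mathcal B$ is strongly log-concave on the positive orthant \cite{aov}.

\begin{lemma}\label{lem:tilt}
Let $a\in\mathbb R^N$ and let $H=\{I\in\mathcal B:a(I)\ge b\}$ be nonempty.
There is $\beta\ge0$ such that
\[
\nu_{\beta a}(I)\ge\frac1{N^2|H|}\qquad\text{for all }I\in H .
\]
If $a$ is integral, one can take $\beta\le2N^2$.
\end{lemma}
\begin{IEEEproof}
If $|H|\ge|\mathcal B|/2$, take $\beta=0$.
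Otherwise let $\gamma>0$ be the smallest value of $a$ on $H$ minus its largest value on $\mathcal B\setminus H$.
For integral $a$ we have $\gamma\ge1$.
The mass of $\mathcal B\setminus H$ under $\nu_{\beta a}$ is at most $2^Nq^{-\beta\gamma}$, which is below $1/2$ at $\beta=2N^2/\gamma$.
By continuity, some $\beta\le2N^2/\gamma$ gives $\nu(H)=1/2$, where $\nu=\nu_{\beta a}$.

Let $W$ be the transition matrix of the walk.
The spectral gap, applied to the indicator of $H$, gives
\[
\sum_{I\in H,\;J\notin H}\nu(J)W(J,I)\ \ge\ \frac{\nu(H)(1-\nu(H))}K=\frac1{4K}.
\]
Each $I$ has at most $K(N-K)\le N^2/4$ neighbors $J$.
Also $W(J,I)\le1/K$, because one particular element must be removed.
Finally, $\nu(J)\le\min_H\nu$ for $J\notin H$.
The left side is therefore at most $|H|N^2\min_H\nu/(4K)$.
\end{IEEEproof}

\subsection{Removing the cardinality constraint}
We return to supports.
For $\ell\in\mathbb R^N$, let $p_\ell$ be the law of the random subset of $[N]$ that contains each $j$ independently with probability $q^{\ell_j}/(1+q^{\ell_j})$.
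Every factor of $p_\ell(I)$ has the form $1/(1+q^{\pm\ell_j})$.
Consequently,
\begin{align}
p_{\ell'}(I)&\ge p_\ell(I)/e&&\text{if }\|\ell'-\ell\|_\infty\le1,\label{eq:shift}\\
p_{\kappa\ell}(I)&\ge p_\ell(I)^\kappa&&\text{if }\kappa\ge1.\label{eq:scale}
\end{align}
The first inequality uses $q^N\le e$, and the second uses $1+x^\kappa\le(1+x)^\kappa$.
For a positive integer $\Lambda$, to be fixed in Section~\ref{sec:main}, define the set of \emph{offsets}
\[
\mathcal T=\{0\}\cup\{\pm\lceil q^k\rceil:\ k\in\mathbb Z_{\ge0},\ q^k\le6N^22^\Lambda\}.
\]
Its size is $O(N(\Lambda+\log N))$.

\begin{lemma}\label{lem:coins}
Let $a\in\{0,1,\dots,2^\Lambda\}^N$ and let $H=\{I:|I|=K,\ a(I)\ge b\}$ be nonempty.
There are $\alpha\ge0$ and $t\in\mathcal T$ such that
\[
p_{\alpha a-t{\bf 1}}(I)\ge\frac1{44N^3|H|}\qquad\text{for all }I\in H .
\]
\end{lemma}
\begin{IEEEproof}
Take $\beta$ from Lemma~\ref{lem:tilt}.
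Let $E_k$ be the $k$th elementary symmetric polynomial of the numbers $x_j=q^{\beta a_j}\ge1$.
Define $t_0$ by $q^{t_0}=E_K/E_{K-1}$, and put $\ell=\beta a-t_0{\bf 1}$.

Under $p_\ell$, the probability of cardinality $k$ is proportional to $E_kq^{-kt_0}$.
This sequence is log-concave by Newton's inequalities, and its terms at $K-1$ and $K$ are equal.
So $K$ is a mode and has probability at least $1/(N+1)$.
Conditioned on cardinality $K$, the law is $\nu_{\beta a}$.
Hence, for $I\in H$,
\begin{equation}
p_\ell(I)\ge\frac1{2N^3|H|}\ge8^{-N}.
\label{eq:coins}
\end{equation}

It remains to move $t_0$ into $\mathcal T$.
From $E_{K-1}\le KE_K\le NE_{K-1}\max_jx_j$ we get $|t_0|\le\log_qN+\beta2^\Lambda\le3N^22^\Lambda$.
If $|t_0|<1$, let $\kappa=1$ and $t=0$.
Otherwise choose $\kappa\in[1,q]$ such that $\kappa|t_0|$ is an integer power of $q$, and let $t$ be $\kappa t_0$ rounded away from zero.
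In both cases $t\in\mathcal T$ and $|t-\kappa t_0|\le1$.
With $\alpha=\kappa\beta$, inequalities \eqref{eq:shift}--\eqref{eq:coins} give
\[
p_{\alpha a-t{\bf 1}}(I)\ge\frac{p_\ell(I)^{1+1/N}}e\ge\frac{p_\ell(I)}{8e}\ge\frac1{44N^3|H|}.
\]
\end{IEEEproof}

\subsection{Introducing random thresholds}
We now realize these product distributions, for all auxiliary vectors at once, with a single source of randomness.
Let $\xi_1,\dots,\xi_N$ be independent integers in $[-R,R+1]$ with
\[
\Pr[\xi_j\le k]=\frac{q^k}{1+q^k},\qquad k=-R,\dots,R .
\]
As a rational substitute for the square root, set $\rho(m)=0$ for integers $m\le0$, and $\rho(m)=\lfloor2m\sqrt m\rfloor/(2m)$ for $m\ge1$.
Then $m-1<\rho(m)^2\le m$ for $m\ge1$, so $\rho$ is nondecreasing.

Given an offset $t$, variable $j$ receives the \emph{threshold} $\rho_j=\rho(t+\xi_j)$.
A vector ${\bf w}\in\mathbb R^D$ selects the set
\[
S({\bf w})=\{j:|{\bf v}_j^T{\bf w}|\ge\rho_j\}.
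\]
Write $\pi_{t,{\bf w}}(I)=\Pr[S({\bf w})=I]$.
This is a product of $N$ explicit rational factors.

\begin{lemma}\label{lem:thresh}
Let ${\bf c}\in\mathbb Z^D$ satisfy $a_j:=({\bf v}_j^T{\bf c})^2\le2^\Lambda$ for all $j$.
Let $I$ be a support, and let $H$ be the set of supports $J$ with $a(J)\ge a(I)$.
There are $t\in\mathcal T$ and $\gamma\ge0$ such that
\[
\pi_{t,\gamma{\bf c}}(I)\ge\frac1{120N^3|H|}.
\]
\end{lemma}
\begin{IEEEproof}
Take $\alpha,t$ from Lemma~\ref{lem:coins}, and $\gamma=\sqrt\alpha$.
Let $m_j$ be the largest integer with $\rho(m_j)\le\gamma|{\bf v}_j^T{\bf c}|$.
Then $|m_j-\alpha a_j|<1$, and $j\in S(\gamma{\bf c})$ if and only if $\xi_j\le\ell_j:=m_j-t$.
By \eqref{eq:shift},
\[
p_\ell(I)\ge\frac1{120N^3|H|}\ge\frac1{60\cdot8^N}>q^{-R}.
\]
Every factor of $p_\ell(I)$ thus exceeds $q^{-R}$.
So $\ell_j>R$ forces $j\in I$, and $\ell_j<-R$ forces $j\notin I$.
For such $j$, the factor of $\pi_{t,\gamma{\bf c}}(I)$ is $1$.
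For all other $j$, it equals the factor of $p_\ell(I)$.
\end{IEEEproof}

\section{The Rank-$D$ Sampler}\label{sec:main}
We can now state the main result.
The remainder of the section constructs the trial that it describes.

\begin{proposition}\label{prop:main}
Let ${\bf C}=\sigma{\bf I}_N+{\bf A}$, with ${\bf A}$ positive semidefinite of rank $D$, and let $1\le K\le N$.
There is a randomized trial, running in time $\poly(N,L)$, that either fails or returns a support $I$ together with the exact probability $P(I)$ of returning it.
Every support satisfies
\begin{equation}
P(I)\ge\frac1{\Gamma\,r(I)},\qquad\Gamma=(5N)^D\poly(N,L).
\label{eq:zipf}
\end{equation}
Consequently, for any rational $\tau$, the number of supports with variance at least $\tau$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time
\[
(5N)^D\poly(N,L)\,\varepsilon^{-2}\log(1/\delta).
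\]
If such supports exist, one can be sampled within total variation distance $\delta$ of uniform in time $(5N)^D\poly(N,L)\log(1/\delta)$.
The same holds for every monotone weight that is computable in polynomial time.
The polynomials do not depend on $D$ or $K$.
\hfill$\Box$
\end{proposition}

The consequences follow from \eqref{eq:zipf}, \eqref{eq:markov} and Lemma~\ref{lem:reduce}.
Optimization is a special case, since by \eqref{eq:zipf} a trial returns some optimal support with probability at least $1/\Gamma$.

To prove \eqref{eq:zipf}, we {\it (i)} attach to each support a \emph{witness} at which it is likely to be selected, and {\it (ii)} show that each selected set can be recovered from a short \emph{key}.
The trial will guess the key.

\subsection{The witness of a support}
Any two values $\lambda(I),\lambda(J)$ are roots of
\[
\det(x{\bf Q}-{\bf M}_I)\det(x{\bf Q}-{\bf M}_J).
\]
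This integer polynomial has degree $2D$ and coefficients of $O(D(L+\log N))$ bits.
Distinct real roots of an integer polynomial of degree $n$ with $h$-bit coefficients are at distance at least $2^{-O(n(h+\log n))}$, whether or not it has multiple roots \cite{rump}.
So there is an explicit $\Delta=2^{-\poly(D,L,\log N)}$ such that distinct values of $\lambda$ differ by at least $\Delta$.

Given $I$, we find by bisection a rational $\tau_I\in(\lambda(I)-\Delta,\lambda(I)]$.
The matrix $\tau_I{\bf Q}-{\bf M}_I$ is not positive definite.
Symmetric Gaussian elimination, stopped at the first nonpositive pivot, therefore yields a nonzero rational vector ${\bf c}$ with
\[
{\bf c}^T{\bf M}_I{\bf c}\ge\tau_I\,{\bf c}^T{\bf Q}{\bf c}.
\]
We scale ${\bf c}$ to be integral.
The numbers $a_j=({\bf v}_j^T{\bf c})^2$ are then at most $2^\Lambda$ for an explicit $\Lambda=\poly(D,L,\log N)$ that does not depend on $I$.
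This fixes $\Lambda$ and $\mathcal T$.

If $a(J)\ge a(I)$, then $\lambda(J)\ge\tau_I>\lambda(I)-\Delta$ by \eqref{eq:lambda}, and hence $\lambda(J)\ge\lambda(I)$.
So the set $H$ of Lemma~\ref{lem:thresh} has at most $r(I)$ members.

Next we maximize $\pi_{t,\gamma{\bf c}}(I)$ over $t\in\mathcal T$ and $\gamma\ge0$.
For fixed $t$, this is a right-continuous step function of $\gamma$.
Its jumps lie among the rational points
\[
\rho(t+k)/|{\bf v}_j^T{\bf c}|,\qquad -R\le k\le R+1,\quad{\bf v}_j^T{\bf c}\ne0 .
\]
It suffices to try these points and $\gamma=0$.
We break ties by a fixed rule and call the maximizer $(t_I,{\bf w}_I)=(t,\gamma{\bf c})$ the \emph{witness} of $I$.
It is computed from $I$ deterministically in polynomial time.
By Lemma~\ref{lem:thresh},
\begin{equation}
\pi_{t_I,{\bf w}_I}(I)\ge\frac1{120N^3r(I)}.
\label{eq:witness}
\end{equation}

\subsection{The key of a selected set}
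Fix the thresholds, and consider the $2N$ linear forms
\[
\phi_{j,\pm}({\bf z},s)=\pm{\bf v}_j^T{\bf z}-\rho_js,\qquad({\bf z},s)\in\mathbb R^{D+1}.
\]
A \emph{key} is a list of $D+1$ symbols.
Each symbol is either blank or the name of one of the $4N$ equations $\phi_{j,\pm}=1$, $\phi_{j,\pm}=-1$.
There are $(4N+1)^{D+1}$ keys.
To \emph{decode} a key, we compute a solution $({\bf z},s)$ of its equations, failing if there is none, and output
\[
\{j:\ \rho_j=0\ \text{ or }\ |{\bf v}_j^T{\bf z}|>\rho_js\}.
\]

Given a rational ${\bf w}$, we compute a key that decodes to $S({\bf w})$ as follows.
For every $j$ with $\rho_j>0$ and for both signs, impose
\begin{equation}
\begin{cases}
\phi_{j,\pm}({\bf z},s)\ge1&\text{if }\phi_{j,\pm}({\bf w},1)\ge0,\\
\phi_{j,\pm}({\bf z},s)\le-1&\text{otherwise.}
\end{cases}
\label{eq:system}
\end{equation}
This system is feasible: for small $\eta>0$, a large multiple of $({\bf w},1-\eta)$ satisfies it.
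At any solution, the decoding rule outputs $S({\bf w})$.

Go through the inequalities in a fixed order, and turn each into an equation if the system stays feasible.
Each test is a linear program.
Every solution of the resulting equations satisfies \eqref{eq:system}.
Otherwise, the segment joining that solution to a feasible point of the final system would contain a feasible point at which a further inequality is tight, and that inequality would have been turned into an equation.

A maximal independent subsystem has at most $D+1$ equations.
Padded with blanks, it defines $\operatorname{key}({\bf w})$.
This key is a deterministic polynomial-time function of ${\bf w}$ and the thresholds, and it decodes to $S({\bf w})$.
No general-position assumption is involved.

\subsection{The trial and its complexity}
{\it Algorithmic Steps:}
\begin{enumerate}
\item Independently draw a uniform $t\in\mathcal T$, the variables $\xi_1,\dots,\xi_N$, and a uniform key. Form the thresholds.
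\item Decode the key to a set $I$. Fail unless $|I|=K$.
\item Compute the witness $(t_I,{\bf w}_I)$.
\item Return $I$ if $t=t_I$, $S({\bf w}_I)=I$, and the drawn key equals $\operatorname{key}({\bf w}_I)$. Otherwise fail.
\end{enumerate}

Fix a support $I$.
If the three conditions of Step~4 hold for $I$, then the drawn key decodes to $S({\bf w}_I)=I$.
So these conditions are both necessary and sufficient for the trial to return $I$.
The first has probability $1/|\mathcal T|$.
Given the first, the second has probability $\pi_{t_I,{\bf w}_I}(I)$.
Given $t$ and $\xi$, the third has probability $(4N+1)^{-D-1}$.
Therefore
\[
P(I)=\frac{\pi_{t_I,{\bf w}_I}(I)}{|\mathcal T|\,(4N+1)^{D+1}},
\]
and the trial can report this number exactly.

{\it Computational Complexity:}
Since $D\le N$, every step takes time $\poly(N,L)$, with an exponent independent of $D$.
By \eqref{eq:witness}, inequality \eqref{eq:zipf} holds with
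\[
\Gamma=120N^3|\mathcal T|(4N+1)^{D+1}\le(5N)^D\poly(N,L).
\]
This completes the proof of Proposition~\ref{prop:main}.

\section{Matroid Constraints and Deterministic Counting}
The trial above exploits the form of \eqref{eq:lambda}.
At the price of a larger exponent, convexity alone is enough.

Let $\mathcal B$ again be the set of bases of a matroid of positive rank on $[N]$.
Let ${\bf u}_1,\dots,{\bf u}_N\in\mathbb Z^d$ and ${\bf u}(I)=\sum_{j\in I}{\bf u}_j$.
The role of the position is now played by the halfspace depth
\[
\depth(I)=\min_{\theta\in\mathbb R^d}\big|\{J\in\mathcal B:\theta^T{\bf u}(J)\ge\theta^T{\bf u}(I)\}\big| .
\]
We write $y_\theta=(\theta^T{\bf u}_j)_{j\in[N]}$ and $\nu_\theta=\nu_{y_\theta}$.

\subsection{Polynomially many tilts suffice}
Say that $y'\in\mathbb R^N$ \emph{imitates} $y$ if, whenever $y_i\ge y_j$, we have $y'_i\ge y'_j$ and
\[
|\min\{y_i-y_j,R\}-\min\{y'_i-y'_j,R\}|\le1 .
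\]

\begin{lemma}\label{lem:imitate}
If $y'$ imitates $y$ and $\nu_y(I)>eq^{-R}$, then $\nu_{y'}(I)\ge\nu_y(I)/15$.
\end{lemma}
\begin{IEEEproof}
An order that sorts $y$ also sorts $y'$.
So the greedy algorithm gives a basis $B$ that maximizes both.
Put $h(J)=y(B)-y(J)$ and $h'(J)=y'(B)-y'(J)$.

For every basis $J$ there is a bijection $\psi:B\setminus J\to J\setminus B$ such that each $B-i+\psi(i)$ is a basis \cite{brualdi}.
Thus $h(J)$ is the sum of at most $N$ nonnegative differences $y_i-y_{\psi(i)}$, and $h'(J)$ is the corresponding sum for $y'$.
It follows that
\[
|\min\{h(J),R\}-\min\{h'(J),R\}|\le N .
\]
Hence $\max\{q^{-h(J)},q^{-R}\}$ and $\max\{q^{-h'(J)},q^{-R}\}$ differ by a factor of at most $e$.

Let $Y=\sum_Jq^{-h(J)}\ge1$ and $Y'=\sum_Jq^{-h'(J)}$.
Then $Y'\le e(Y+2^Nq^{-R})\le2eY$.
Moreover $q^{-h(I)}\ge\nu_y(I)>eq^{-R}$, so $q^{-h'(I)}\ge q^{-h(I)}/e$.
The claim follows because $2e^2<15$.
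\end{IEEEproof}

\begin{lemma}\label{lem:net}
In time $N^{O(d)}\poly(L)$ one can compute a set $\Theta\subset\mathbb Q^d$ of size $N^{O(d)}$ such that every basis $I$ satisfies
\[
\max_{\theta\in\Theta}\nu_\theta(I)\ge\frac1{15N^2\depth(I)}.
\]
\end{lemma}
\begin{IEEEproof}
Consider the $O(N^4)$ affine functions $\theta^T({\bf u}_i-{\bf u}_j)-k$, for $i,j\in[N]$ and $k=0,\dots,R$.
They have $N^{O(d)}$ sign patterns on $\mathbb R^d$, with zero counted as a sign.
Let $\Theta$ contain one point for each pattern.
These points are found by adding the functions one at a time and testing each extended pattern by linear programming.

Apply Lemma~\ref{lem:tilt} to a halfspace that attains $\depth(I)$.
It gives $\theta\in\mathbb R^d$ with
\[
\nu_\theta(I)\ge\frac1{N^2\depth(I)}\ge\frac1{N^22^N}>15eq^{-R}.
\]
If $\theta'\in\Theta$ has the sign pattern of $\theta$, then $y_{\theta'}$ imitates $y_\theta$, and Lemma~\ref{lem:imitate} applies.
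\end{IEEEproof}

\subsection{Any matroid and any quasiconvex objective}
A function is \emph{quasiconvex} if its sublevel sets are convex.
Examples are convex functions, nondecreasing functions of convex functions, and indicators of complements of convex sets.

\begin{proposition}\label{prop:matroid}
Let a matroid on $[N]$ be given by an independence oracle, and a quasiconvex $f:\mathbb R^d\to[0,\infty)$ by an evaluation oracle.
Then
\[
Z=\sum_{I\in\mathcal B}f({\bf u}(I))
\]
can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time $N^{O(d)}\poly(L,1/\varepsilon,\log\frac1\delta)$.
If $Z>0$, a basis can be sampled within total variation distance $\varepsilon$ of $f({\bf u}(\cdot))/Z$ in time $N^{O(d)}\poly(L,1/\varepsilon)$.
\hfill$\Box$
\end{proposition}
\begin{IEEEproof}
Put $g(I)=f({\bf u}(I))$.
By quasiconvexity, the convex hull of the points ${\bf u}(J)$ with $g(J)<g(I)$ does not contain ${\bf u}(I)$.
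So some closed halfspace contains ${\bf u}(I)$ and none of these points.
This gives $g(I)\depth(I)\le Z$.

For each $\theta\in\Theta$, we replace $y_\theta$ by a small integer vector $\hat y_\theta$.
Round all entries down, shrink to $R$ every larger gap between consecutive values, and shift the minimum to $0$.
Then $\hat y_\theta\in\{0,\dots,NR\}^N$ imitates $y_\theta$.
Let $P$ be the average of the tilts $\nu_{\hat y_\theta}$ over $\Theta$.
The bound of Lemma~\ref{lem:net} exceeds $eq^{-R}$, so Lemma~\ref{lem:imitate} gives
\[
P(I)\ge\frac1{\Gamma\depth(I)},\qquad\Gamma=225N^2|\Theta| .
\]
Hence $g(I)\le\Gamma ZP(I)$, as Lemma~\ref{lem:reduce} requires.

The weights of each $\nu_{\hat y_\theta}$ are rationals with $\poly(N)$ bits.
A greedy basis has mass at least $2^{-N}$.
Started there, the down-up walk comes within distance $\eta$ of the tilt in $O(N(N+\log\frac1\eta))$ steps \cite[Thm.~1.1]{alov}.
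We choose $\eta$ so small that, with high probability, all samples used can be coupled with exact ones.
The standard reduction from counting to sampling \cite{jvv}, by deletion and contraction, estimates all $|\Theta|$ normalizing constants within a factor $1\pm O(\varepsilon)$.
This determines $P(I)$ within such a factor for every $I$.
Lemma~\ref{lem:reduce} and the remark after it finish the proof, after rescaling $\varepsilon$ and $\delta$.
\end{IEEEproof}

We note three instances.
\begin{itemize}
\item The variance explained by several components on a common support is a convex function of ${\bf M}_I$. So the good supports for this problem \cite{delpia} can be counted and sampled in fixed rank, even with quotas on disjoint groups of variables.
\item Vectors ${\bf x}\in\{\pm1\}^N$ are the bases of a partition matroid on $2N$ elements, and ${\bf x}^T{\bf A}{\bf x}+{\bf h}^T{\bf x}$ is convex in $({\bf V}^T{\bf x},{\bf h}^T{\bf x})$. So the solutions of ${\bf x}^T{\bf A}{\bf x}+{\bf h}^T{\bf x}\ge\tau$ can be counted, and the corresponding Ising model can be sampled, in time $N^{O(D)}$ times a polynomial in $1/\varepsilon$ and the \emph{bit length} of the data. Unlike \cite{klr}, we do not allow an additional weak interaction of full rank.
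\item Over the relabelings of a fixed data set, Hotelling's two-sample statistic is an increasing function of a convex quadratic in the sum of the first group. In fixed dimension, its permutation $p$-value can thus be estimated to relative error $\varepsilon$, however small it is.
\end{itemize}
The second instance contains Euclidean norm maximization over zonotopes, which has no $N^{o(d)}$ algorithm under the exponential time hypothesis \cite{das}.
Under the randomized form of that hypothesis, the exponent in Proposition~\ref{prop:matroid} is therefore optimal up to a constant factor.

\subsection{A weighted candidate list}
We return to sparse PCA.
The candidate list of \cite{apk} contains an optimal support.
The following list also records how many supports reach every other level.

\begin{proposition}\label{prop:det}
Given ${\bf V}$, $K$ and $\varepsilon\in(0,\frac12]$, a deterministic algorithm computes a list $\mathcal S$ of $N^{O(D^2)}\varepsilon^{-2}$ supports with positive integer weights $\omega$, such that
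\[
\sum_{I\in\mathcal S:\ \lambda(I)\ge\tau}\omega(I)=(1\pm\varepsilon)\,|\{I:\lambda(I)\ge\tau\}|
\]
for all real $\tau$ and all positive definite ${\bf Q}$ simultaneously.
Its running time is $N^{O(D^4)}\varepsilon^{-O(D^2)}\poly(L)$.
\hfill$\Box$
\end{proposition}
\begin{IEEEproof}
Regard ${\bf u}_j={\bf v}_j{\bf v}_j^T$ as a vector of dimension $d=D(D+1)/2$.
A \emph{range} is a family of subsets of $[N]$ of one of two kinds.
The first kind is a halfspace $\{I:\theta^T{\bf u}(I)\ge b\}$.
The second is
\[
\{I:{\bf B}-{\bf M}_I\text{ is not positive definite}\},
\]
for a symmetric matrix ${\bf B}$.
The sets in the proposition correspond to ${\bf B}=\tau{\bf Q}$.
A range of the second kind is the union of the halfspaces $\{I:{\bf c}^T{\bf M}_I{\bf c}\ge{\bf c}^T{\bf B}{\bf c}\}$ over ${\bf c}\ne{\bf 0}$.

Let $\eta=\varepsilon/(2N)$.
For $i=0,\dots,N$ and each $k$, we build a weighted list $\mathcal S_{i,k}$ of $k$-subsets of $[i]$.
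In every range, its weight will be within a factor $(1\pm\eta)^i$ of the number of $k$-subsets of $[i]$ in that range.
These factors lie in $[1-\varepsilon,1+\varepsilon]\subset[\frac12,2]$, so $\mathcal S=\mathcal S_{N,K}$ is as required.
Let $\mathcal S_{i,0}$ consist of the empty set with weight $1$, and let $\mathcal S_{i,k}$ be empty for $k>i$.

{\it Merging:}
For $1\le k\le i$, form
\[
\mathcal S'=\mathcal S_{i-1,k}\cup\{I\cup\{i\}:I\in\mathcal S_{i-1,k-1}\},
\]
with the inherited weights.
Adding $i$ to a set only translates $b$ or ${\bf B}$.
So $\mathcal S'$ is accurate within $(1\pm\eta)^{i-1}$ on every range.

The intersection of a range with $\mathcal S'$ is determined by the signs of $\theta^T{\bf u}(I)-b$, or of the leading principal minors of ${\bf B}-{\bf M}_I$, for $I\in\mathcal S'$.
The realizable sign patterns of $n$ polynomials of degree at most $D$ in $d+1$ variables number $(2nD)^{O(d)}$.
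They can be listed in that time, up to a factor polynomial in the bit length \cite[Ch.~13]{bpr}.
We can thus list all nonempty intersections, whose number is $m\le(2D|\mathcal S'|)^{O(d)}$.
Since $|\mathcal S'|\le2^N$, we have $\log m=O(dN)$.

{\it Bounding the sensitivities:}
For $I\in\mathcal S'$, compute the largest value $s(I)$ of $\omega(I)/\omega(\mathcal S'\cap\mathcal R)$ over ranges $\mathcal R$ containing $I$.
Take depths and tilts in the matroid whose bases are the $k$-subsets of $[i]$.
Each such $\mathcal R$ contains a halfspace containing $I$, and hence at least $\depth(I)$ bases.
By Lemma~\ref{lem:net},
\[
s(I)\le\frac{2\omega(I)}{\depth(I)}\le30N^2\omega(I)\sum_{\theta\in\Theta}\nu_\theta(I).
\]
The tilt $\nu_\theta(I)$ is a positive increasing function of $\theta^T{\bf u}(I)$.
On the bases, it is therefore a nonnegative combination of indicators of halfspaces.
The accuracy of $\mathcal S'$ on halfspaces gives $\sum_{I\in\mathcal S'}\omega(I)\nu_\theta(I)\le2$.
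Hence
\begin{equation}
\sum_{I\in\mathcal S'}s(I)\le60N^2|\Theta|=N^{O(d)}.
\label{eq:sens}
\end{equation}

{\it Thinning:}
Let $T=\lceil3\eta^{-2}\ln(8m)\rceil$.
Let $z(I)$ be the least integer power of two that is at least $\min\{1,Ts(I)\}$.
Suppose that each $I$ is kept independently with probability $z(I)$ and given weight $\omega(I)/z(I)$.

In a range of weight $W$, the new weight has mean $W$, and each random term is at most $W/T$.
By the Chernoff bound, the relative error exceeds $\eta$ with probability at most $2e^{-\eta^2T/3}\le1/(4m)$.
By Markov's inequality, more than $4T\sum_Is(I)$ sets are kept with probability at most $1/2$.
These bounds add up to at most $3/4$.
The method of conditional expectations, applied to the exponential moments and the expected size \cite{raghavan}, finds an outcome that avoids all the bad events in time $\poly(m,|\mathcal S'|,T,N)$.
That outcome is $\mathcal S_{i,k}$.

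By \eqref{eq:sens}, every list has size $N^{O(d)}\varepsilon^{-2}$.
All weights are powers of two between $1$ and $2^{N+1}$.
Each of the at most $N^2$ steps therefore takes time $(N^d/\varepsilon)^{O(d)}\poly(L)$.
\end{IEEEproof}

A monotone weight is a nonnegative combination of indicators of the sets $\{\lambda\ge\tau\}$.
So the same list approximates $Z$ for every monotone weight, including Gibbs weights at all temperatures.

\section{Conclusions}
For a positive semidefinite matrix of constant rank, the whole upper tail of the sparse PCA objective is accessible in polynomial time.
Random thresholds turn the auxiliary-vector method into a sampler that reaches the $r$th best support with probability at least $1/r$ divided by a polynomial.
This gives approximate counting and sampling with exponent $D+O(1)$.
A polynomial family of tilts extends the conclusion to all matroids and quasiconvex objectives, and it also yields a deterministic weighted candidate list.
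We have not optimized the polynomial overheads, and we do not know whether the exponent $D+O(1)$ can be achieved deterministically.

\end{document}
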